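# Comparison theorems for singular value penalties in low-rank matrix recovery and tensor completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-convex penalties for low-rank recovery, such as the minimax $p$-th order concave penalty (MPCP), are designed by a common rule: penalize small singular values more and large ones less. We determine when this rule is valid for global minimizers. For uniform recovery of complex, or real non-square, matrices with given rank and given lower bounds on their singular values, a penalty $g$ is at least as good as $f$ under every linear measurement map if $g/f$ is non-increasing. This requires no concavity and extends to weighted and truncated penalties. The condition is also necessary when $f$ is concave with non-increasing elasticity. The proof rests on a new monotonicity theorem for the singular values of matrix sums. In N-tubal rank tensor completion the rule fails, and we find the exact replacement for continuous, concave, eventually constant penalties: $g$ completes every ray $\{c\mathcal B:c\ge1\}$ that $f$ completes if and only if $g$ is a mixture of the dilates $f(c\,\cdot)$, $c\ge1$. In both senses, MPCP with a fixed threshold improves strictly as $p$ decreases.

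## 1 Introduction

Low-rank tensor completion (LRTC) reconstructs an array from some of its entries. A common approach penalizes the singular values of its Fourier slices, in one orientation [2] or in all orientations, as in the N-tubal rank model [3]. The nuclear norm is often replaced by a non-convex penalty, such as the minimax concave penalty (MCP) [4], a weighted penalty [5] or a truncated penalty [6].

Zhang and Zheng [1] argued that MCP is too lenient on small singular values and introduced MPCP, which reduces to MCP at $p=1$. In their experiments recovery improves steadily as $p$ decreases, but they prove no recovery statement. Their work raises a question that applies to every proposal of this kind: **when is one singular value penalty provably at least as good as another?**

For sparse vectors, Gribonval and Nielsen [7] compared penalties through null space properties; see also [8], where monotonicity of the ratio of two penalties is used. The concave Mirsky inequality of Yue and So [9], Audenaert [10] and Foucart [11] carries such comparisons to matrices. That argument needs a single concave function applied to all singular values, and it concerns recovery of all matrices of a given rank, however small they are.

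The last restriction matters for MCP and MPCP. Both have finite slope at zero, so on small matrices they behave like the nuclear norm, and their null space property forces the non-strict null space property of the nuclear norm. A useful comparison must therefore take signal strength into account. This paper makes three contributions.

First, we prove a rebalancing theorem for the singular values of three matrices with sum zero (Theorem 3.1). Roughly, the $i$-th singular value of each matrix can be moved toward the larger of the other two $i$-th singular values, and the result is still realized by matrices with sum zero. The proof starts from the known inequalities for such triples [15–18] and uncovers a sign rule obeyed by all of them. The closest result in spirit that we know is the max–min theorem of Lam, Postnikov and Pylyavskyy [21], which applies to Hermitian sums.

Second, we prove the design rule for uniform recovery (Theorem 4.1). It holds for complex and for real non-square matrices, with arbitrary lower bounds on the singular values, and for penalties that may be non-concave and may depend on the index. We prove a converse when the reference penalty is concave with non-increasing elasticity (Theorem 4.2). We also prove a version for complex third-order tensors of low average rank when the new penalty is concave (Theorem 4.3).

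Third, for continuous, concave, eventually constant penalties, we characterize when one completes every ray of tensors that another completes in the model of [1] (Theorem 5.1). It follows that MPCP strictly improves on MCP with the same threshold, and that the reason is the convexity of its derivative (Theorem 6.1).

All recovery statements concern global minimizers, and we make no claim about the output of a particular algorithm.

Section 2 collects definitions and cited results, and Section 3 proves the rebalancing theorem. Sections 4 and 5 treat uniform recovery and completion. Section 6 applies both to MPCP, and Section 7 concludes.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$, $u_+=\max(u,0)$ and $D_n=\{x\in\mathbb R^n:x_1\ge\dots\ge x_n\ge0\}$. The symbol $\mathbb M$ denotes either $\mathbb C^{m\times n}$ with $m\ge n$ or $\mathbb R^{m\times n}$ with $m>n$. The singular values of $X\in\mathbb M$ form the vector $\sigma(X)\in D_n$, and $\|X\|_*$ is their sum.

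**Definition 2.1 (Penalty).** A *penalty* is a non-decreasing function $f:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Put $\|X\|_f=\sum_if(\sigma_i(X))$.

A penalty is *saturating* if it is continuous, concave and constant on some interval $[\theta,\infty)$. It has *non-increasing elasticity* if $f(cu)/f(u)$ is non-increasing in $u>0$ for every $c\ge1$. For differentiable $f$, this means that $uf'(u)/f(u)$ is non-increasing.

**Definition 2.2 (MPCP function [1]).** Fix a threshold $\theta>0$ and put $v=\min(u/\theta,1)$. Define
$$
\varphi_p(u)=\frac{(1+p)v-v^{1+p}}{p}\quad(0<p\le1),\qquad \varphi_0(u)=v-v\log v .
$$
Up to a constant factor, $\varphi_p$ is the function $\psi_{\tau,p}$ of [1] with $\tau=\theta^p$, and $\varphi_1$ is MCP. The function $\varphi_0$ is the limit as $p\to0$. All of them are saturating.

**Definition 2.3 (N-tubal completion model [1, 3]).** Let $\mathcal B$ be a $J_1\times J_2\times J_3$ tensor. Denote by $\bar{\mathcal B}^{(j)}$ the frontal slices of its unnormalized discrete Fourier transform along mode 3, and put
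$$
\|\mathcal B\|_f=\frac1{J_3}\sum_j\|\bar{\mathcal B}^{(j)}\|_f .
$$
For a real tensor of order $N\ge3$, let $q$ enumerate the pairs of modes, starting with $(1,2)$. The third-order tensor $\mathcal B_{\langle q\rangle}$ keeps the $q$-th pair and merges the other modes. Given weights $\beta_q\ge0$ with sum 1, put
$$
\Phi_f(\mathcal B)=\sum_q\beta_q\|\mathcal B_{\langle q\rangle}\|_f .
$$
We say that $f$ *completes* $\mathcal B$ from an index set $\Omega$ if $\mathcal B$ is the unique minimizer of $\Phi_f$ among real tensors that agree with it on $\Omega$.

**Definition 2.4 (Singular and Hermitian triples).** Let $T_n$ be the set of triples $(\sigma(A_1),\sigma(A_2),\sigma(A_3))$ with $A_l\in\mathbb M$ and $A_1+A_2+A_3=0$. A triple $x=(x^1,x^2,x^3)\in D_n^3$ is *regular* if each list is positive and strictly decreasing. Three real lists form a *Hermitian triple* if they are the spectra of three Hermitian matrices with sum zero.

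For $I=\{i_1<\dots<i_k\}$, let $\lambda(I)=(i_k-k,\dots,i_1-1)$. For partitions contained in a $k\times d$ rectangle, write $\langle\lambda,\mu,\nu\rangle_d$ for the Littlewood–Richardson coefficient $c_{\lambda\mu}^{\nu^\vee}$, where $\nu^\vee=(d-\nu_k,\dots,d-\nu_1)$.

**Lemma 2.1 (Hermitian sums [12–14]).**

1. Hermitian triples, with each list sorted decreasingly, form a convex cone. Moreover, $\langle\lambda,\mu,\nu\rangle_d\ne0$ if and only if there are $k\times k$ Hermitian matrices with spectra $\lambda,\mu,\nu$ and sum $dI$.

2. Let $A_1+A_2+A_3=0$ be Hermitian of size $N$, with eigenvalues $a^l_1\ge\dots\ge a^l_N$. Let $I^l\subset[N]$ have size $k$, with $\langle\lambda(I^1),\lambda(I^2),\lambda(I^3)\rangle_{N-k}\ne0$. Then $\sum_l\sum_{i\in I^l}a^l_i\ge0$. If equality holds, there is a common invariant subspace on which $A_l$ has spectrum $(a_i^l)_{i\in I^l}$ for each $l$.

3. Let $w^l_1\ge\dots\ge w^l_k$, $l=1,2,3$, have total sum zero. Given complete flags $F^1,F^2,F^3$ in $\mathbb C^k$, say that a subspace $U$ *jumps* at step $a$ of $F^l$ if $U\cap F^l_a\ne U\cap F^l_{a-1}$. Let $\deg U$ be the sum of $w^l_a$ over all jumps in the three flags. Then $w$ is a Hermitian triple if and only if some flags satisfy $\deg U\le0$ for every $U$. Such triples of flags form an open set.

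The equality case in part 2 is [12, Theorem 5 and its proof].

For $\varepsilon\in\{\pm1\}^k$ put
$$
\kappa(\varepsilon)=\lambda\big(\{j:\varepsilon_j=1\}\cup\{2k+1-j:\varepsilon_j=-1\}\big).
$$
This is the self-conjugate partition whose diagonal hooks have lengths $2(k-j)+1$ for those $j$ with $\varepsilon_j=-1$. Its complement in the $k\times k$ square is $\kappa(-\varepsilon)$.

**Definition 2.5 (Admissible form).** Let $k\in[n]$ and $d=n-k$. For $l=1,2,3$, choose indices $i^l_1<\dots<i^l_k$ in $[n]$ and signs $\varepsilon^l\in\{\pm1\}^k$. Put $\gamma^l_j=i^l_j-j\in[0,d]$. Let $\mu^l$ be the partition with a part $\gamma^l_j$ for each $\varepsilon^l_j=1$ and a part $2d-\gamma^l_j$ for each $\varepsilon^l_j=-1$. The linear form
$$
L(x)=\sum_{l=1}^3\sum_{j=1}^k\varepsilon^l_j\,x^l_{i^l_j}
$$
is *admissible* if exactly $k$ of its signs are negative and
$$
\langle\kappa(\varepsilon^1),\kappa(\varepsilon^2),\kappa(\varepsilon^3)\rangle_k=\langle\mu^1,\mu^2,\mu^3\rangle_{2d}=1 .
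$$

**Lemma 2.2 (Singular values of sums [15, 18]).** For each choice of $\mathbb M$,
$$
T_n=\{x\in D_n^3:L(x)\ge0\text{ for all admissible }L\}.
$$

This combines two results. By [15, Theorems 1.1 and 1.2], the side lengths of triangles in an infinitesimal symmetric space depend only on its spherical Coxeter complex. The groups $SU(m,n)$, $SO_0(m,n)$ with $m>n$, and $Sp(2n,\mathbb C)$ share this complex, so $T_n$ is the symplectic eigencone. The stated inequalities for that cone are [18, Proposition 4.1 and Theorem 2.4], which build on [16, 17]. Our $\mu^l$ and $\kappa(\varepsilon^l)$ are the complements of the partitions $\tau^0$ and $\tau^2$ in [18].

**Lemma 2.3 (Frobenius; see [19, Theorem 2.5.13]).** Let $\lambda$ be self-conjugate, and let $h(\lambda)$ be the partition formed by its diagonal hook lengths. The symmetric group character $\chi^\lambda$ is odd on the cycle type $h(\lambda)$ and even on every other cycle type.

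**Lemma 2.4 (Concave Mirsky inequality [9–11]).** For every concave penalty $f$,
$$
\|A+B\|_f\ge\sum_i\big|f(\sigma_i(A))-f(\sigma_i(B))\big|.
$$

## 3 Rebalancing the singular values of a sum

**Theorem 3.1 (Rebalancing).** Let $x\in T_n$ and $y\in D_n^3$. Suppose that, for all $l$ and $i$, the number $y^l_i$ lies in the closed interval with endpoints
$$
x^l_i\qquad\text{and}\qquad\max_{l'\ne l}y^{l'}_i .
$$
Then $y\in T_n$.

The proof uses four lemmas. Call a sign array $(\varepsilon^l_j)$ *simple* if, for each $j$, exactly one of $\varepsilon^1_j,\varepsilon^2_j,\varepsilon^3_j$ is negative.

**Lemma 3.1.** The number $\langle\kappa(\varepsilon^1),\kappa(\varepsilon^2),\kappa(\varepsilon^3)\rangle_k$ is odd if and only if $\varepsilon$ is simple. In particular, admissible forms have simple signs.

*Proof.* Let $\lambda,\mu,\nu$ be self-conjugate with $|\nu|=|\lambda|+|\mu|$. Put $\rho=h(\nu)$, whose parts are odd and distinct. Evaluating the character induced from $\chi^\lambda\times\chi^\mu$ at $\rho$ gives
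$$
\sum_\pi c^\pi_{\lambda\mu}\chi^\pi(\rho)=\sum_{\substack{\rho=\rho'\sqcup\rho''\\|\rho'|=|\lambda|}}\chi^\lambda(\rho')\chi^\mu(\rho'').
$$
Since $\rho$ is an even cycle type and $\lambda,\mu$ are self-conjugate, a partition $\pi$ and its conjugate contribute equally on the left. By Lemma 2.3, the left side is therefore congruent to $c^\nu_{\lambda\mu}$ modulo 2. By the same lemma, the right side is odd exactly when $h(\nu)=h(\lambda)\sqcup h(\mu)$.

So $c^\nu_{\lambda\mu}$ is odd if and only if $h(\nu)=h(\lambda)\sqcup h(\mu)$. This also holds when the sizes do not match, since both conditions then fail. Take $\lambda=\kappa(\varepsilon^1)$, $\mu=\kappa(\varepsilon^2)$ and $\nu=\kappa(-\varepsilon^3)$. The condition on hooks then says that $\varepsilon$ is simple. ∎

**Lemma 3.2.** Let $\varepsilon$ be simple, let $y\in D_k^3$, and suppose that the lists $(\varepsilon^l_jy^l_j)_j$ form a Hermitian triple. If $\varepsilon^l_j=-1$ and $l'\ne l$, then $y^l_j\ge y^{l'}_j$. The inequality is strict if $y$ is regular.

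*Proof.* Let $A_1,A_2,A_3$ realize the Hermitian triple. Taking traces gives $\sum\varepsilon y=0$, where the sum runs over all $3k$ entries. The matrices $\hat A_b=A_b\oplus(-A_b)$ have sum zero and spectra $(y^b_1,\dots,y^b_k,-y^b_k,\dots,-y^b_1)$.

Obtain $\varepsilon'$ from $\varepsilon$ by moving the negative sign at position $j$ from list $l$ to list $l'$. This array is simple, so Lemmas 3.1 and 2.1(2), applied to the $\hat A_b$, give
$$
0\le\sum\varepsilon'y=2(y^l_j-y^{l'}_j).
$$

Suppose that equality holds and $y$ is regular. Then the $\hat A_b$ have a common invariant subspace $W'$ on which their spectra are $\varepsilon'y$. On $W=\mathbb C^k\oplus0$ their spectra are $\varepsilon y$. For the remaining list $l''$, the matrix $\hat A_{l''}$ has distinct eigenvalues and has the same spectrum on $W$ and $W'$. Hence $W=W'$. But $\hat A_l$ has different spectra on these subspaces, a contradiction. ∎

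**Lemma 3.3.** In an admissible form, $\varepsilon^l_j=-1$ implies $i^l_j\ge i^{l'}_j$ for all $l'$.

*Proof.* It suffices to show that the lists $(\varepsilon^l_j\gamma^l_j)_j$ form a Hermitian triple. Indeed, $\gamma^l_j$ is non-decreasing in $j$, so Lemma 3.2 with the positions reversed then gives $\gamma^l_j\ge\gamma^{l'}_j$.

*Step 1: flags in $V=\mathbb C^k$.* By Lemma 2.1(1), the lists $2d/3-\mu^l$ form a Hermitian triple. Their entries are
$$
w^l_j=\varepsilon^l_j(d-\gamma^l_j)-d/3 .
$$
To sort $w^l$ decreasingly, list the positive positions $j$ in increasing order and then the negative positions in decreasing order. Choose flags $F^l$ as in Lemma 2.1(3), and label their steps by the positions in this order.

Let $P_l$ be the member of $F^l$ reached after the positive steps. The codimensions of $P_1,P_2,P_3$ add up to $k$. After a small perturbation of the flags, the map $V\to\bigoplus_lV/P_l$ is an isomorphism. Thus
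$$
V=V_1\oplus V_2\oplus V_3,\qquad P_l=\bigoplus_{l'\ne l}V_{l'},
$$
and $F^l$ consists of a flag in $P_l$ followed by a flag in $V/P_l\cong V_l$.

Call $U$ *graded* if $U=\bigoplus_lU_l$ with $U_l\subset V_l$. Let $J^l(U)$ be the set of labels of its jumps in $F^l$. This set has $\dim U$ elements, of which $\dim U_l$ are negative positions. Hence $\sum_l\sum_{j\in J^l(U)}\varepsilon^l_j=\dim U$. For graded $U$, the inequality $\deg U\le0$ therefore becomes
$$
\sum_l\sum_{j\in J^l(U)}\varepsilon^l_j\gamma^l_j\ge0, \tag{1}
$$
with equality for $U=V$.

*Step 2: flags in $V^*=\bigoplus_lV_l^*$.* Put $Q_l=\bigoplus_{l'\ne l}V_{l'}^*\cong P_l^*$. Take the flag of annihilators in $Q_l$, followed by the flag of annihilators in $V^*/Q_l\cong V_l^*$. Each step keeps the label of the step to which it is dual.

The new flag passes through the positive positions in decreasing order and then through the negative positions in increasing order. Give step $j$ the weight $\varepsilon^l_j\gamma^l_j$. These weights are non-increasing along each flag, and their total is zero by the equality in (1).

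Every graded subspace of $V^*$ is the annihilator $U^\perp$ of a graded subspace $U$. Its jump labels in the $l$-th flag form the complement of $J^l(U)$. So (1) gives $\deg U^\perp\le0$.

Now let $W\subset V^*$ be arbitrary, and let $\tilde W\supset W$ be the sum of its projections to the three spaces $V_l^*$. Every jump of $W$ is a jump of $\tilde W$. The two spaces have the same image in $V^*/Q_l$, so they have the same jumps at negative positions. All other weights are non-negative, and hence $\deg W\le\deg\tilde W\le0$. Lemma 2.1(3) now yields the required Hermitian triple. ∎

**Lemma 3.4 (Sign rule).** Let $a\in T_n$ be regular, and let $L$ be admissible with $L(a)=0$. If $a^l_i$ occurs in $L(a)$ with coefficient $\epsilon=\pm1$, then
$$
\epsilon\Big(\max_{l'\ne l}a^{l'}_i-a^l_i\Big)>0 .
$$

*Proof.* Realize $a$ by complex $n\times n$ matrices $A_l$. The Hermitian matrices $\begin{pmatrix}0&A_l\\A_l^*&0\end{pmatrix}$ have sum zero and eigenvalues $\pm a^l_i$. Put
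$$
I^l=\{i^l_j:\varepsilon^l_j=1\}\cup\{2n+1-i^l_j:\varepsilon^l_j=-1\}.
$$
The definitions give $\lambda(I^l)=\mu^l+\kappa(\varepsilon^l)$. By admissibility and the convexity in Lemma 2.1(1),
$$
\langle\lambda(I^1),\lambda(I^2),\lambda(I^3)\rangle_{2n-k}\ne0 .
$$
Since $L(a)=0$, the equality case of Lemma 2.1(2) shows that the lists $(\varepsilon^l_ja^l_{i^l_j})_j$ form a Hermitian triple.

Fix $j$. Let $l$ be the list with $\varepsilon^l_j=-1$, let $l'\ne l$, and write $i=i^l_j$ and $i'=i^{l'}_j$. Lemma 3.3 gives $i\ge i'$. Together with the strict part of Lemma 3.2, this yields
$$
a^l_{i'}\ge a^l_i>a^{l'}_{i'}\ge a^{l'}_i .
$$
Thus $a^l_i>a^{l'}_i$ for both $l'\neq l$, which is the claim for the negative term. Also $a^l_{i'}>a^{l'}_{i'}$, which is the claim for each positive term. ∎

*Proof of Theorem 3.1.* Let $\rho=(n,n-1,\dots,1)$. Multiplying $\operatorname{diag}(\rho)$ by the three cube roots of unity shows that $(\rho,\rho,\rho)\in T_n$. Adding a small positive multiple of this triple to both $x$ and $y$ preserves the hypotheses. Since $T_n$ is closed, we may assume that $x$ and $y$ are regular.

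Put $M_i=\max_ly^l_i$ and $\tilde x^l_i=\min(x^l_i,M_i)$. If $y^l_i<M_i$, the hypothesis gives $x^l_i\le y^l_i$. Hence $\tilde x\le y$ entrywise. Join $x$ to $\tilde x$, and then $\tilde x$ to $y$, by the paths
$$
a^l_i=\min(x^l_i,M_i+t)\qquad\text{and}\qquad a^l_i=\max(\tilde x^l_i,y^l_i-t),
$$
where in each case $t$ decreases from a large value to $0$. Both paths are piecewise linear and consist of regular triples.

On the first path, a moving entry decreases. It equals $M_i+t$, so it is at least as large as the other two entries with index $i$.

On the second path, a moving entry increases and satisfies $x^l_i<y^l_i$. By hypothesis, $y^l_i\le y^{l'}_i$ for some $l'\ne l$. Hence $a^l_i=y^l_i-t\le a^{l'}_i$.

Consequently, on each closed linear piece, the direction $v$ of motion satisfies
$$
v^l_i\Big(\max_{l'\ne l}a^{l'}_i-a^l_i\Big)\ge0\qquad\text{for all }l,i. \tag{2}
$$

Suppose that the path leaves $T_n$. Let $a\in T_n$ be the first point of departure and $v$ the outgoing direction. By Lemma 2.2, some admissible $L$ has $L(a)=0$ and $L(v)<0$. But Lemma 3.4 and (2) show that every term of $L(v)$ is non-negative. This contradiction proves that $y\in T_n$. ∎

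## 4 Comparison in uniform recovery

**Definition 4.1 (Error set).** For an objective $F$ and a class $\mathcal C$ of signals, put
$$
E(F,\mathcal C)=\{H:F(X+H)\le F(X)\text{ for some }X\in\mathcal C\}.
$$
We say that $F$ *recovers* $\mathcal C$ from a linear map $\mathcal A$ if every $X\in\mathcal C$ is the unique minimizer of $F(Z)$ subject to $\mathcal A(Z)=\mathcal A(X)$. Equivalently, $E(F,\mathcal C)$ contains no nonzero element of $\ker\mathcal A$.

For $1\le r<n$ and $\mathbf s\in D_r$ with $s_r>0$, let
$$
\mathcal C(\mathbf s)=\{X\in\mathbb M:\operatorname{rank}X=r,\ \sigma_i(X)\ge s_i\text{ for }i\le r\}.
$$
The set of all matrices of rank $r$ is the union of these classes.

**Theorem 4.1 (Comparison principle).** Let
$$
F(X)=\sum_if_i(\sigma_i(X)),\qquad G(X)=\sum_ig_i(\sigma_i(X)),
$$
where all $f_i$ and $g_i$ are non-decreasing and vanish at $0$. Suppose that $g_i(u)=\omega_i(u)f_i(u)$ for $u>0$, where $\omega_i(u)\ge0$ is non-increasing in $u$ and non-decreasing in $i$, and $\omega_{r+1}$ is everywhere positive. Then
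$$
E(G,\mathcal C(\mathbf s))\subset E(F,\mathcal C(\mathbf s)).
$$
In particular, $G$ recovers $\mathcal C(\mathbf s)$ from every linear map from which $F$ does.

*Proof.* Suppose that $G(X+H)\le G(X)$ with $X\in\mathcal C(\mathbf s)$. Put $x=\sigma(X)$, $z=\sigma(X+H)$ and $h=\sigma(H)$, so that $(x,z,h)\in T_n$. Define
$$
x'_i=\max(x_i,z_i)\quad(i\le r),\qquad x'_i=0\quad(i>r).
$$
Every changed entry satisfies $x_i<x'_i\le\max(z_i,h_i)$. By Theorem 3.1, $(x',z,h)\in T_n$.

Take matrices realizing this triple. Multiply them on both sides by common unitary matrices (orthogonal in the real case) so that the third becomes $H$. We obtain $X'\in\mathcal C(\mathbf s)$ with $\sigma(X')=x'$ and $\sigma(X'+H)=z$. Since the $g_i$ are non-decreasing,
$$
G(X')\ge G(X)\ge G(X+H)=G(X'+H).
$$

Put $\omega_0=\omega_{r+1}(x'_r)>0$. For $i\le r$ we have $z_i\le x'_i$ and $x'_i\ge x'_r$, so
$$
g_i(x'_i)-g_i(z_i)\le\omega_i(x'_i)\big(f_i(x'_i)-f_i(z_i)\big)\le\omega_0\big(f_i(x'_i)-f_i(z_i)\big). \tag{3}
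$$
For $i>r$ we have $z_i\le z_r\le x'_r$, so
$$
g_i(z_i)\ge\omega_0f_i(z_i). \tag{4}
$$
Combining these inequalities gives
$$
0\le G(X')-G(X'+H)\le\omega_0\big(F(X')-F(X'+H)\big).
$$
Hence $H\in E(F,\mathcal C(\mathbf s))$. ∎

**Remark 4.1.** The theorem covers three common modifications of a penalty: replacing $f$ by $g$ with $g/f$ non-increasing, inserting positive weights that increase with the index, and leaving up to $r$ leading singular values unpenalized.

It also applies to noisy data. Suppose that $\|\mathcal A(X)-b\|\le\delta$ with $X\in\mathcal C$, and that $Z$ minimizes $F$ under the same constraint. Then
$$
\|Z-X\|\le\sup\{\|H\|:H\in E(F,\mathcal C),\ \|\mathcal A(H)\|\le2\delta\}.
$$
For $\mathcal C=\mathcal C(\mathbf s)$, this bound cannot increase when $F$ is replaced by $G$.

**Theorem 4.2 (Characterization).** Let $f$ and $g$ be penalties, with $f$ concave and of non-increasing elasticity. The following are equivalent.

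1. The ratio $g/f$ is non-increasing on $(0,\infty)$.
2. For every $\mathbb M$, every class $\mathcal C(\mathbf s)$ and every linear map, recovery by $\|\cdot\|_f$ implies recovery by $\|\cdot\|_g$.

For the converse we identify the worst signal of a given strength. Fix $s>0$. A *pairing* of a matrix $H$ is a collection of disjoint groups taken from its list of singular values. A group is either a pair $(a,b)$ with $a\ge b$, or a single value $a$, in which case we put $b=0$. For each group put $e=(s-a)_+$.

**Lemma 4.1.** Let $H\in\mathbb M$ and $h=\sigma(H)$, with $h_i=0$ for $i>n$.

1. For every pairing there is $X\in\mathbb M$ whose nonzero singular values are the numbers $a+e=\max(a,s)$, such that the singular values of $X+H$ are, up to zeros, the numbers $b+e$ and the ungrouped values.

2. Let $f$ be a concave penalty, let $0\le r\le n$, and put $e_i=(s-h_i)_+$. Over matrices $X$ of rank $r$ whose nonzero singular values are at least $s$, the minimum of $\|X+H\|_f-\|X\|_f$ is
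$$
\sum_{i>2r}f(h_i)+\sum_{i\le r}\big[f(h_{2r+1-i}+e_i)-f(h_i+e_i)\big]. \tag{5}
$$
It is attained by the pairing $(h_i,h_{2r+1-i})$, $i\le r$, where a group is single if $2r+1-i>n$.

*Proof.* **1.** Diagonalize $H$ and construct $X$ block by block. For a single value, take $H=-a$ and $X=a+e$. For a pair, take $H=\operatorname{diag}(-a,b)$ and $X=(a+e)vv^T$ with a real unit vector $v$. The determinant of $X+H$ is non-negative at $v=(1,0)$ and non-positive at $v=(0,1)$, so it vanishes for some $v$. The symmetric matrix $X+H$ has trace $b+e$, so its singular values are then $b+e$ and $0$.

**2.** Attainment follows from part 1. For the lower bound, note that on any finite set $f$ agrees with a non-negative combination of functions $\min(\cdot,t)$. So assume $f=\min(\cdot,t)$.

If $t\ge s$, the shifts $e_i$ cancel, because $e_i>0$ implies $h_i+e_i=s\le t$. Then (5) equals $\sum_{i>r}f(h_i)-\sum_{i\le r}f(h_i)$, and the bound follows from Lemma 2.4.

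If $t<s$, then $\|X\|_f=rt=\sum_{i\le r}f(h_i+e_i)$. Let $Z=X+H$ have exactly $k$ singular values greater than $t$, and let $Z_k$ be its best approximation of rank $k$. The matrix $X-Z_k$ has rank at most $r+k$. By Weyl's inequality, its $i$-th singular value is at least $s$ for $i\le r-k$. Lemma 2.4 for the nuclear norm, applied to $Z-Z_k=H+(X-Z_k)$, gives
$$
\|Z\|_f=kt+\|Z-Z_k\|_*\ge kt+\sum_{i\le r-k}e_i+\sum_{j>r+k}h_j\ge\sum_{j>r}f(h_j+e_{2r+1-j}),
$$
where $e_i=0$ for $i\le0$. For the last step, bound the first $k$ terms of the final sum by $t$ and the others by their arguments. Subtracting $rt$ proves the lower bound. ∎

*Proof of Theorem 4.2.* Theorem 4.1 shows that 1 implies 2. If 1 fails, there are $0<\eta<s$ and positive integers $r<k$ with
$$
\frac{g(\eta)}{g(s)}<\frac rk<\frac{f(\eta)}{f(s)} .
$$
Let $H=sI_r\oplus\eta I_k$, with a zero row added in the real case. Choose $\mathcal A$ whose kernel is spanned by $H$, and put $\mathbf s=(s,\dots,s)\in D_r$. For $X=-sI_r\oplus0$ we have
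$$
\|X+H\|_g=kg(\eta)<rg(s)=\|X\|_g,
$$
so $g$ does not recover $\mathcal C(\mathbf s)$.

To see that $f$ does, evaluate (5) at $tH$ for $t>0$. If $t\ge1$, it equals $kf(t\eta)-rf(ts)$. This is positive, because $f(ts)/f(t\eta)\le f(s)/f(\eta)<k/r$. If $t<1$, concavity shows that it equals
$$
(k-r)f(t\eta)+r\big[f(t\eta+(1-t)s)-f(s)\big]\ge t\big(kf(\eta)-rf(s)\big)>0 .
$$
So $f$ recovers $\mathcal C(\mathbf s)$, and 2 fails. ∎

**Theorem 4.3 (Third-order tensors).** Let $r\ge1$ and $s>0$. Let $\mathcal C$ consist of the complex $J_1\times J_2\times J_3$ tensors whose Fourier slices have at most $r$ nonzero singular values in total, each at least $s$. If $f$ and $g$ are penalties, $g$ is concave and $g/f$ is non-increasing, then
$$
E(\|\cdot\|_g,\mathcal C)\subset E(\|\cdot\|_f,\mathcal C).
$$

*Proof.* Both sets contain zero, so let $0\neq\mathcal H\in E(\|\cdot\|_g,\mathcal C)$. Choose a pairing of each Fourier slice of $\mathcal H$, with at most $r$ groups in total. Lemma 4.1(1) gives $\mathcal X\in\mathcal C$ with
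$$
\|\mathcal X+\mathcal H\|_g-\|\mathcal X\|_g=\|\mathcal H\|_g-\frac1{J_3}\sum_{\text{groups}}V(a,b),
$$
where $V(a,b)=g(a)+g(b)+g(a+e)-g(b+e)$. By Lemma 4.1(2), applied slice by slice, some choice makes this difference non-positive. Among such choices, take one that maximizes the sum of $\max(a,s)$ over the groups. It has at least one group, since $\mathcal H\ne0$. Let $u_0$ be the smallest value of $\max(a,s)$.

Suppose that an ungrouped singular value $h$ exceeds $u_0$. Replace a group attaining $u_0$ by the single value $h$. The difference remains non-positive, since
$$
V(a,b)\le2g(u_0)\le2g(h)=V(h,0).
$$
This contradicts maximality. Hence all ungrouped values are at most $u_0$, while every group has $a+e\ge u_0$ and $b+e\le a+e$.

With $\omega_0=g(u_0)/f(u_0)$, inequality (3) therefore holds for each pair of values $a+e$ and $b+e$, and (4) holds for each ungrouped value. Summing gives $\|\mathcal X+\mathcal H\|_f\le\|\mathcal X\|_f$. ∎

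## 5 Comparison in tensor completion

The classes $\mathcal C(\mathbf s)$ contain coherent matrices, so they cannot be recovered from a proper subset of the entries. For completion we therefore compare penalties instance by instance.

Say that $f$ *completes the ray of* $\mathcal B$ from $\Omega$ if it completes $c\mathcal B$ for every $c\ge1$. Equivalently, every dilate $f_c(u)=f(cu)$ with $c\ge1$ completes $\mathcal B$. For MPCP, this means that completion succeeds for all thresholds up to $\theta$.

**Theorem 5.1 (Characterization for completion).** For saturating penalties $f$ and $g$, the following are equivalent.

1. There is a finite positive measure $\nu$ on $[1,\infty)$ such that $g(u)=\int f(cu)\,d\nu(c)$ for all $u\ge0$.
2. For every real tensor of order at least three, every sampling set and all weights, $g$ completes the ray whenever $f$ does.
3. For one fixed choice of weights with $\beta_1>0$, the implication in 2 holds for all real tensors of size $1\times1\times J$, $J\ge1$, with one missing entry.

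*Proof.* **1 implies 2.** Suppose that $f$ completes the ray of $\mathcal B$. If $\mathcal H\ne0$ vanishes on $\Omega$, then
$$
\Phi_g(\mathcal B+\mathcal H)-\Phi_g(\mathcal B)=\int\big[\Phi_f(c\mathcal B+c\mathcal H)-\Phi_f(c\mathcal B)\big]\,d\nu(c)>0 .
$$
The same argument applies to every tensor on the ray.

**2 implies 3.** Statement 3 is a special case of statement 2.

**3 implies 1.** Suppose that 1 fails. Rescale $f$ and $g$ and choose $\theta$ so that both equal 1 on $[\theta,\infty)$. Put $f_\infty(u)=1$ for $u>0$.

*Step 1: separation.* For each $u>0$, the map $c\mapsto f_c(u)$ is continuous on the compact interval $[1,\infty]$. So the mixtures of the $f_c$ by probability measures on $[1,\infty]$ form a convex set that is compact in the topology of pointwise convergence on $(0,\infty)$. The function $g$ is not in this set. Otherwise, continuity of $f$ and $g$ at zero would exclude mass at $\infty$, and 1 would hold.

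By the Hahn–Banach theorem, a finite linear combination of point evaluations strictly separates $g$ from the set. All the functions equal 1 on $[\theta,\infty)$. We may therefore take the points in $(0,\theta]$ and absorb the separating constant into an evaluation at $\theta$. The functions are bounded by 1, so we may perturb the coefficients to rationals and clear denominators. This gives finite multisets $P$ and $Q$ in $(0,\theta]$ with
$$
\sum_{u\in P}g(u)<\sum_{u\in Q}g(u),\qquad\sum_{u\in P}f_c(u)>\sum_{u\in Q}f_c(u)\quad\text{for all }c\ge1. \tag{6}
$$

*Step 2: a problem in one variable.* Put $M=|P|+|Q|+1$. Form a list $a_0,\dots,a_{K-1}$ consisting of

- the points of $Q$ and $M+|P|$ copies of $0$;
- the points $6\theta-u$ for $u\in P$ and $M+|Q|$ copies of $6\theta$.

Half of the list lies in $[0,\theta]$ and half in $[5\theta,6\theta]$. For $\phi=g$ or $\phi=f_c$, put $R_\phi(t)=\sum_j\phi(|a_j-t|)$. Then
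$$
R_\phi(6\theta)-R_\phi(0)=\sum_{u\in P}\phi(u)-\sum_{u\in Q}\phi(u). \tag{7}
$$
For $t\le3\theta$, the terms from the second half all equal 1. Since $\phi$ is non-decreasing and subadditive,
$$
R_\phi(t)-R_\phi(0)\ge(M+|P|-|Q|)\,\phi(|t|)\ge\phi(|t|).
$$
In the same way, $R_\phi(t)\ge R_\phi(6\theta)$ for $t\ge3\theta$. By (6) and (7), zero is the unique minimizer of every $R_{f_c}$, whereas $R_g(6\theta)<R_g(0)$.

*Step 3: realization as a completion problem.* Let $\mathcal B$ be the $1\times1\times2K$ tensor with Fourier transform
$$
(a_0,a_1,\dots,a_{K-1},a_0,a_{K-1},\dots,a_1).
$$
This vector is real and symmetric, so $\mathcal B$ is real. Observe all entries except the first. Subtracting $t$ from that entry subtracts $t$ from every Fourier coefficient. Hence the first orientation contributes $\beta_1R_\phi(t)/K$ to the objective.

Each of the other two orientations has a single singular value, the Euclidean norm of the tensor. By Parseval's identity, its square is $K^{-1}\sum_j|a_j-t|^2$. This is at least $2\theta^2$, because at least half of the $a_j$ are at distance $2\theta$ or more from $t$. The objective is therefore
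$$
\beta_1R_\phi(t)/K+\beta_2+\beta_3 .
$$
So $f$ completes the ray of $\mathcal B$, while $g$ does not complete $\mathcal B$. Thus 3 fails. ∎

**Remark 5.1.** Deriving a mixture representation by separation follows the pattern of Blackwell's comparison of experiments [20].

**Remark 5.2.** Comparing single tensors instead of rays would give a trivial order. Running the proof with $f$ in place of the family $\{f_c\}$ shows that a saturating $g$ completes every tensor that $f$ completes only if $g$ is a constant multiple of $f$.

## 6 Application to the MPCP function

**Theorem 6.1.** Let $0\le p<p'\le1$, and let $\varphi_p$ and $\varphi_{p'}$ have the same threshold $\theta$.

1. **Uniform recovery.** For the matrix and tensor classes of Section 4 and every linear map, recovery by $\varphi_{p'}$ implies recovery by $\varphi_p$. For matrices, this also holds when both carry the same non-negative weights. For some class and map, $\varphi_p$ succeeds and $\varphi_{p'}$ fails.

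2. **Completion.** The penalty $\varphi_p$ completes every ray that $\varphi_{p'}$ completes. For every $\theta'>0$, there are a tensor and a sampling set for which $\varphi_p$ completes the ray, while $\varphi_{p'}$ with threshold $\theta'$ does not complete the tensor.

3. **All improvements of MCP.** A saturating penalty $g$ completes every ray that $\varphi_1$ completes if and only if $g$ has a convex derivative on $(0,\infty)$ that vanishes on $[\theta,\infty)$.

*Proof.* By scaling, assume $\theta=1$. We first show that
$$
\varphi_p(u)=\frac{1+p}{1+p'}\left[\varphi_{p'}(u)+(p'-p)\int_1^\infty\varphi_{p'}(cu)\,c^{-2-p}\,dc\right]. \tag{8}
$$
Both sides are continuous and equal 1 for $u\ge1$. For $p>0$ and $0<u<1$, the derivative of the right side is
$$
\frac{1+p}{p'}\left[1-u^{p'}+(p'-p)\int_1^{1/u}\big(1-(cu)^{p'}\big)c^{-1-p}\,dc\right]=\frac{1+p}{p}(1-u^p)=\varphi_p'(u).
$$
The case $p=0$ follows by dominated convergence.

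**1.** On $(0,1)$, the elasticity of $\varphi_p$ is
$$
\frac{(1+p)(1-u^p)}{1+p-u^p}\quad(p>0),\qquad\frac{-\log u}{1-\log u}\quad(p=0),
$$
and it is zero for $u\ge1$. So every member of the family has non-increasing elasticity. Dividing (8) by $\varphi_{p'}(u)$ then shows that $\varphi_p/\varphi_{p'}$ is non-increasing, and Theorems 4.1 and 4.3 apply.

This ratio is not constant, so its reciprocal is not non-increasing. Theorem 4.2 with $f=\varphi_p$ and $g=\varphi_{p'}$ gives the last assertion.

**2.** The first assertion follows from (8) and Theorem 5.1. For the second, put $\Delta_g(u)=2g(u)-g(2u)$. The function $\Delta_{\varphi_p}$ is non-negative and equals a positive multiple of $u^{1+p}$ near zero. So every nonzero mixture $g$ of dilates of $\varphi_p$ satisfies $\Delta_g(u)\ge Cu^{1+p}$ near zero, for some $C>0$.

For $\varphi_{p'}$ with any threshold, this quantity is $O(u^{1+p'})$. It is therefore not such a mixture, and the proof of Theorem 5.1 supplies the instance.

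**3.** The derivative of $\varphi_1(cu)$ is a positive multiple of $(1/c-u)_+$. The finite-valued mixtures of the functions $(a-u)_+$ with $0<a\le1$ are exactly the convex functions on $(0,\infty)$ that vanish on $[1,\infty)$. Integrating from zero, the stated condition is equivalent to $g=\int\varphi_1(c\,\cdot)\,d\nu(c)$ for a positive measure $\nu$ on $[1,\infty)$. Its mass is $g(1)<\infty$, so Theorem 5.1 applies. ∎

**Remark 6.1.** The two comparisons differ. For $g=\min(\varphi_1,1/2)$, the ratio $g/\varphi_1$ is non-increasing, so $g$ is at least as good as MCP in uniform recovery. But $g$ has a corner, so by part 3 it fails on some ray that MCP completes. In completion, a heavier relative penalty on small singular values does not by itself guarantee an improvement.

## 7 Conclusion

For global minimizers, shifting the penalty from large to small singular values never harms uniform recovery of complex or real non-square matrices, at any signal strength. Monotonicity of the ratio is the exact condition when the reference penalty is concave with non-increasing elasticity. For completion of rays by saturating penalties, the exact condition is a mixture representation. At a fixed threshold, MPCP satisfies both conditions relative to MCP, and the entropy penalty $\varphi_0$ improves on every member of the family with $p>0$. It remains open whether a similar order governs the points reached by algorithms such as the alternating direction method of multipliers.
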